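# When Does the Enhanced Response Envelope Find the Envelope?

Claude

*Autonomous unpublished manuscript*

## Abstract

The enhanced response envelope of Kwon and Zou extends envelope regression to high-dimensional predictors through a ridge-type penalty. Its theory treats the envelope as known. In this paper, we ask which subspace the method actually estimates. Suppose that $p/n\to\gamma$, the penalty is $\lambda>0$, and the predictor covariance has eigenvalues in $[m,M]$. We prove that the estimated envelope is consistent for every predictor distribution with bounded fourth moments if and only if
$$\gamma\le \frac mM+\frac{m}{m+\lambda}.$$
Above this threshold the estimate can converge into the immaterial subspace, however strong the signal. For predictors with identity covariance and $\gamma>2$, a single normal mixture defeats every value of $\lambda$. The cause is unequal leverage, and we propose a studentized response envelope that corrects for it. The new estimator is Fisher consistent for every $(n,p,\lambda)$. Under a mild tail condition it attains the minimax rate $\sqrt p/n$ throughout $n\lesssim p\ll n^2$, without sparsity.

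## 1 Introduction

The response envelope model of Cook, Li and Chiaromonte (2010) splits a response $y\in\mathbb R^r$ into a material part, which carries its dependence on the predictors $x\in\mathbb R^p$, and an immaterial part, which only adds noise. The material subspace, called the envelope, is estimated by minimizing a log-determinant criterion. For fixed $p$ this step is well understood: the population criterion is minimized at the envelope, and root-$n$ consistent inputs give a root-$n$ consistent subspace (Cook and Zhang, 2016).

Several extensions address high-dimensional data. They include the sparse envelope (Su et al., 2016), the Bayesian envelope (Khare, Pal and Su, 2017) and envelopes built from sparse principal components (Zhang, Deng and Mai, 2023). For dense coefficients, Kwon and Zou (2023) proposed the enhanced response envelope. They derived its prediction risk as $p/n\to\gamma$ and found double descent when the penalty vanishes. Jacobson and Kwon (2025) obtained related results for predictor envelopes, and Jacobson (2025) carried the penalty over to kernel regression. The limiting risk results in these three papers take the envelope as known. The enhanced envelope then reduces to ridge regression on the material responses.

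The penalty, however, also enters the criterion that selects the subspace, and its effect does not vanish when $p$ is proportional to $n$. To our knowledge, it has not been asked whether the penalized criterion still points to the envelope.

In this paper, we answer that question and make two contributions. First, we find the exact range of $\gamma$ in which the enhanced envelope is consistent for all designs. Inside that range, estimating the envelope costs nothing in limiting risk. Outside it, the method can keep the immaterial part and discard the material part, although the model is correctly specified. Second, we show that dividing each response by the square root of one minus its leverage restores consistency. The resulting estimator works for $p=o(n^2)$, and no estimator works uniformly beyond that range.

Some of our tools have precedents. Adjusting the diagonal of a hat matrix is a familiar remedy in instrumental variable regression (Hausman et al., 2012; Hansen and Kozbur, 2014; Dovì, Kock and Mavroeidis, 2024). El Karoui (2018) showed that predictor geometry beyond the covariance affects high-dimensional regression. One step in our first proof adapts Mourtada's (2022) application of Jensen's inequality to leverages. The scale $\sqrt p/n$ is known from the detection of dense regression signals (Ingster, Tsybakov and Verzelen, 2010).

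Section 2 reviews the enhanced envelope and defines the studentized version. Section 3 states the threshold and the guarantees for the new estimator. Section 4 works out an example in closed form, and Section 5 concludes. All proofs are in the appendix.

## 2 Studentized response envelope

### 2.1 Review of the enhanced response envelope

***Envelope model.*** We observe $n$ independent copies of $(x,y)$, stored as the rows of $X$ and $Y$, with
$$y=\beta x+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma).$$
Here $\Sigma$ is positive definite, $\varepsilon$ is independent of $x$, $Ex=0$ and $Exx^T=\Sigma_x$. The envelope $\mathcal E$ is the smallest reducing (that is, invariant) subspace of $\Sigma$ containing $\mathcal B=\operatorname{span}(\beta)$. It has dimension $u$, orthonormal basis $\Gamma$ and projection $P=\Gamma\Gamma^T$. Put
$$\Omega=\Gamma^T\Sigma\Gamma,\qquad B=\beta\Sigma_x\beta^T,\qquad \Sigma_y=\Sigma+B,\qquad F=X\beta^T.$$
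A subspace containing $\mathcal B$ reduces $\Sigma$ if and only if it reduces $\Sigma_y$.

***Enhanced envelope estimator.*** Let $S_X=X^TX/n$, $S_Y=Y^TY/n$, $K=XX^T/n$ and $A=\lambda(K+\lambda I)^{-1}$. The ridge leverage of observation $i$ is $1-A_{ii}$. The penalized residual covariance of Kwon and Zou (2023) equals $S^\lambda_{Y|X}=Y^TAY/n$. For a matrix $G$ with orthonormal columns, define
$$J(G;N,S)=\log|G^TNG|+\log|G^TS^{-1}G|.$$
Let $\hat P_k(\lambda)=\hat G\hat G^T$, where $\hat G$ is any global minimizer of $J(G;S^\lambda_{Y|X},S_Y)$ with $k$ columns. The enhanced envelope estimator and its oracle version are
$$\hat\beta_k(\lambda)=\hat P_k(\lambda)\hat\beta_{\rm R}(\lambda),\qquad \hat\beta_\Gamma(\lambda)=P\hat\beta_{\rm R}(\lambda),$$
where $\hat\beta_{\rm R}(\lambda)=Y^T(K+\lambda I)^{-1}X/n$ is the ridge estimator.

Multiplying $N$ by a positive scalar does not change the minimizers of $J$. When $K$ is invertible, the vanishing-penalty estimator, $\lambda=0$, is therefore obtained with $N=Y^TK^{-1}Y/n$.

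### 2.2 Effect of the penalty on the criterion

After rescaling, the first input of $J$ has conditional mean
$$E\left(\frac{Y^TAY}{\operatorname{tr}A}\,\Big|\,X\right)=\Sigma+\frac{F^TAF}{\operatorname{tr}A},$$
while the second input is close to $\Sigma+B$. The criterion looks for a reducing subspace on which the first input is smaller than the second.

For least squares with $p<n$, the residual projection annihilates $F$, so the comparison favors the envelope. With a penalty, $F^TAF/\operatorname{tr}A$ can exceed $B$ if the signal is carried by observations of low leverage. The material responses then appear to be fitted less well than pure noise, and the criterion moves away from them.

### 2.3 The proposed estimator

We replace $A$ by its correlation matrix:
$$\tilde A_{ij}=\frac{A_{ij}}{\sqrt{A_{ii}A_{jj}}},\qquad \tilde S^\lambda=\frac1nY^T\tilde AY.$$
Let $\tilde P(\lambda)$ be the projection onto a $u$-dimensional minimizer of $J(G;\tilde S^\lambda,S_Y)$. The *studentized response envelope estimator* is $\tilde\beta(\lambda)=\tilde P(\lambda)\hat\beta_{\rm R}(\lambda)$.

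To compute it, divide $y_i$ by $\sqrt{A_{ii}}$ when forming $S^\lambda_{Y|X}$, and leave $S_Y$ and the ridge fit unchanged. Existing envelope algorithms apply, and there is no new tuning parameter. When all leverages are equal, the estimator coincides with the enhanced envelope.

## 3 Theory

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\preceq$ for the positive semidefinite order. The prediction loss is $\mathcal L(\hat\beta)=\|(\hat\beta-\beta)\Sigma_x^{1/2}\|_F^2$, and the prediction risk is $R(\hat\beta|X)=E\{\mathcal L(\hat\beta)|X\}$. The zero estimator has loss $\operatorname{tr}B$. Two conditions are in force throughout.

**(C1)** The quantities $r$, $\Sigma$ and $\mathcal B$ do not depend on $n$, and $0<u<r$. The nonzero singular values of $\beta$ stay in a compact subset of $(0,\infty)$.

**(C2)** For constants $0<m\le M$ and $L$, we have $mI\preceq\Sigma_x\preceq MI$ and $E(b^Tx)^4\le L\|b\|^4$ for all $b\in\mathbb R^p$.

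Let $\mathcal D(m,M)$ be the class of sequences of predictor distributions that satisfy (C2) for some finite $L$.

### 3.1 A sharp threshold for the enhanced envelope

Define
$$\gamma_c(\lambda)=\frac mM+\frac m{m+\lambda}.$$

**Theorem 1.** *Fix $\lambda>0$ and a design in $\mathcal D(m,M)$, and let $p/n\to\gamma\in(0,\infty)$. Suppose that either*

*(a) $\gamma\le\gamma_c(\lambda)$, or*

*(b) the coordinates of $\Sigma_x^{-1/2}x$ are independent.*

*Then $\|\hat P_u(\lambda)-P\|=O_P(n^{-1/2})$, and $R(\hat\beta_u(\lambda)|X)-R(\hat\beta_\Gamma(\lambda)|X)\to0$ in mean.*

Part (b) covers the usual Marchenko–Pastur setting. For such designs, the oracle risk that Kwon and Zou (2023, Theorem 2) derive at their optimal penalty is also the limiting risk with an estimated envelope. The next theorem shows that for general designs the bound in part (a) cannot be improved.

**Theorem 2.** *Let $\lambda_0\ge0$ and $p/n\to\gamma\in(\gamma_c(\lambda_0),\infty)$. For every model satisfying (C1) there is a design in $\mathcal D(m,M)$, a mixture of two centered normal distributions, such that the following hold for every finite $\ell\ge\lambda_0$.*

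*(a) For some $c>0$, with probability tending to one,*
$$\inf_{\lambda_0\le\lambda\le\ell}\|\hat P_u(\lambda)-P\|\ge c.$$

*(b) For every fitted dimension $1\le k\le r-u$,*
$$\sup_{\lambda_0\le\lambda\le\ell}\|\hat P_k(\lambda)P\|=o_P(1),\qquad \inf_{\lambda\ge\lambda_0}\mathcal L(\hat\beta_k(\lambda))\ge\operatorname{tr}B-o_P(1).$$

We make four remarks on Theorems 1 and 2.

First, for $\Sigma_x=I$ the threshold is $1+1/(1+\lambda)$. If $\gamma<2$, every sufficiently small fixed penalty is consistent for all designs. If $\gamma>2$, one design defeats all penalties, including $\lambda=0$. The method thus has a second critical point at $p=2n$, beyond the double descent peak at $p=n$. For the choice $\lambda=\gamma$ used in the double descent experiment of Kwon and Zou, the threshold is $\sqrt2$.

Second, tuning cannot remove the failure, because part (b) is uniform in $\lambda$. Suppose that $u=1$ and $\gamma>1+m/M$. Then every pair $(k,\lambda)$ with $k<r$ is asymptotically no better than predicting zero, and $k=r$ is ordinary ridge regression.

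Third, the unfavorable design can be easy for the oracle. For $m=M=1$, $\gamma>2$ and any $\zeta>0$, the proof provides such a design with
$$R(\hat\beta_\Gamma(0)|X)\le\zeta\operatorname{tr}B+\operatorname{tr}\Omega+o_P(1).$$
For a strong signal and $u\le r/2$, the oracle explains almost all of the signal while the fitted estimator explains none.

Fourth, the penalty can destroy consistency that the original estimator has. If $m<M$, then $\gamma_c(\lambda)<1$ for large $\lambda$. Yet for $\gamma<1$ the unpenalized envelope is consistent under every design of full column rank. Indeed, its residual covariance is a scaled Wishart matrix, so Lemma 1 below applies with $U=B$.

### 3.2 Consistency and optimality of the studentized envelope

Studentization gives the criterion the correct target at every sample size.

**Theorem 3.** *For every $n\ge2$, $p\ge1$, $\lambda>0$ and every design satisfying (C2), we have $E\tilde S^\lambda=\Sigma_y-U$, where*
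$$\frac{n-1}{n}\cdot\frac m{m+\lambda}\left(1+\frac{Lp}{mn\lambda}\right)^{-1}B\preceq U\preceq B.$$
*Consequently, $\mathcal E$ is the unique $u$-dimensional subspace minimizing $J(\,\cdot\,;E\tilde S^\lambda,ES_Y)$.*

The reason is that, given the other observations, $-\tilde A_{12}$ is a positive semidefinite kernel in $(x_1,x_2)$. Averaging over two independent observations therefore produces the required sign, whatever their common distribution.

**Theorem 4.** *Take a design in $\mathcal D(m,M)$ with $n\Pr(\|x\|^2>L'p)\to0$ for some constant $L'$. Suppose that $\liminf p/n>0$, $p=o(n^2)$ and $\lambda\asymp p/n$. Then*
$$\|\tilde P(\lambda)-P\|=O_P(\sqrt p/n).$$
*In particular, if $p/n\to\gamma\in(0,\infty)$ and $\lambda>0$ is fixed, then $\tilde P(\lambda)$ is root-$n$ consistent and $R(\tilde\beta(\lambda)|X)-R(\hat\beta_\Gamma(\lambda)|X)\to0$ in mean.*

The tail condition holds for mixtures of centered normal distributions with uniformly bounded covariances, including the designs of Theorem 2. The rate is optimal even for standard normal predictors.

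**Theorem 5.** *Let $r=2$, $x\sim N(0,I_p)$, $\beta=\Gamma\eta$ and $\Sigma=I-\Gamma\Gamma^T/2$, where $\Gamma$ is a unit vector and $1/4\le\|\eta\|^2\le1$. For all sufficiently large $p$ and all $n$,*
$$\inf_{\hat P}\sup_{\Gamma,\eta}\Pr\left\{\|\hat P-P\|\ge\tfrac12\min(1,\sqrt p/n)\right\}\ge\tfrac15,$$
*where the infimum is over all estimators.*

The studentized estimator is equivariant under rotations of $y$, and Theorem 4 holds along every admissible sequence of coefficients. Its bound is therefore uniform over the class in Theorem 5.

## 4 A worked example

The failure needs neither a rare subpopulation nor sparse coefficients. Let $\Sigma_x=I$ and $\lambda=0$. Suppose that the eigenvalues of $K$ are bounded away from zero and infinity with probability tending to one. Let $\Pi$ be the projection onto the row space of $X$, and suppose that
$$\beta\Pi\beta^T=\phi B+o_P(1),\qquad \operatorname{tr}(K^{-1})/n=\nu+o_P(1).$$
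Since $F^TK^{-1}F/n=\beta\Pi\beta^T$, Chebyshev's inequality conditional on $X$ gives
$$\frac{Y^TK^{-1}Y}{n\nu}=\Sigma+\frac\phi\nu B+o_P(1),\qquad (\hat\beta_{\rm R}-\beta)(\hat\beta_{\rm R}-\beta)^T=(1-\phi)B+\nu\Sigma+o_P(1).$$

By Lemmas 1 and 2, the estimated envelope is consistent if $\phi<\nu$ and inconsistent if $\phi>\nu$. The oracle improves on the zero estimator when $\phi\operatorname{tr}B>\nu\operatorname{tr}\Omega$. Hence, if $\operatorname{tr}B\le\operatorname{tr}\Omega$, the vanishing-penalty estimator misses the envelope under every such design for which its oracle version is useful.

Now take $p=6n$ with $n$ even. For standard normal predictors, $\phi=1/6$ and $\nu=1/5$. For comparison, split the predictors into two panels of sizes $p/4$ and $3p/4$. Each observation selects one panel with probability $1/2$, has independent $N(0,2)$ entries there, and is zero elsewhere. Again $\Sigma_x=I$. Let $\beta$ be supported on the first panel.

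The two blocks of $X$ have limiting aspect ratios $3$ and $9$. Rotation invariance and the Marchenko–Pastur law give
$$\phi=\frac13,\qquad \nu=\frac12\left(\frac1{3-1}+\frac1{9-1}\right)=\frac5{16}<\phi.$$
Table 1 lists the resulting limits. The two-panel design is better for the oracle, yet it makes the envelope estimator worse than predicting zero.

**Table 1.** Limiting prediction loss, computed from the formulas above, for $\Sigma=\operatorname{diag}(1,16)$ and $B=\operatorname{diag}(12,0)$. The zero estimator has loss 12. The last column uses Theorem 4, with $\lambda\downarrow0$ after $n\to\infty$.

| Design | Oracle | Minimum-norm least squares | Envelope | Studentized envelope |
|---|---|---|---|---|
| Standard normal | 10.20 | 13.40 | 10.20 | 10.20 |
| Two panels | 8.31 | 13.31 | 17.00 | 8.31 |

## 5 Discussion

We have shown that assuming a known envelope is harmless for all designs up to the aspect ratio $\gamma_c(\lambda)$. Beyond that ratio, the assumption can hide a complete failure of the estimator. Studentizing the residual covariance removes the threshold and gives the optimal rate.

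Our results concern global minimizers and a fixed number of responses, and the consistency statements use the true dimension $u$. Selecting $u$ from the studentized criterion is a natural next problem. Theorems 1 and 4 also require a positive penalty. Extending them to $\lambda=0$ would need control of the smallest eigenvalues of $K$, which (C2) does not provide.

## Appendix A. Proofs of Theorems

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $p$. Under (C1) and (C2), $S_Y=\Sigma_y+O_P(n^{-1/2})$. Also, $B$ stays in a compact set of positive semidefinite matrices that all have column space $\mathcal B$. We write $\mathcal K$ for any set of this kind. None of the lemmas uses $Ex=0$.

We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $T$ is a symmetric function of $n$ independent, identically distributed observations and $T'$ depends only on the first $n-1$, then $\operatorname{Var}T\le nE(T-T')^2$.

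### A.1 Preliminary lemmas

For an orthogonal matrix $(G,G_0)$ and a positive definite $N$, Schur complements give
$$|G^TN^{-1}G|=\frac{|G_0^TNG_0|}{|N|},\qquad J(G;N,N)=-\log|I-ZZ^T|, \tag{1}$$
where $Z=(G^TNG)^{-1/2}G^TNG_0(G_0^TNG_0)^{-1/2}$. Thus $J(G;N,N)\ge0$, with equality exactly when $\operatorname{span}(G)$ reduces $N$.

The first lemma is a quantitative form of the consistency result of Cook and Zhang (2016). It allows the signal in the criterion to vanish.

**Lemma 1.** *There are $C,\delta>0$, depending only on $\Sigma$ and $\mathcal K$, with the following property. Let $B\in\mathcal K$, $0<\epsilon\le1$ and $\epsilon B\preceq U\preceq B$. Let $S$ and $N$ be symmetric, with*
$$\delta_1=\|S-\Sigma-B\|\le\delta,\qquad \delta_2=\|S-N-U\|\le\delta.$$
*Then every $u$-dimensional minimizer $G$ of $J(\,\cdot\,;N,S)$ satisfies*
$$\|GG^T-P\|\le C(\delta_1/\sqrt\epsilon+\delta_2/\epsilon).$$

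*Proof.* For any $G$ with $u$ columns, put $\Delta=\|GG^T-P\|=\|G_0^T\Gamma\|$. Let $P_{\mathcal B}$ project onto $\mathcal B$. The columns of $\Sigma^jP_{\mathcal B}$, $0\le j<r$, span $\mathcal E$, and
$$G_0^T\Sigma^{j+1}P_{\mathcal B}=(G_0^T\Sigma G)G^T\Sigma^jP_{\mathcal B}+(G_0^T\Sigma G_0)G_0^T\Sigma^jP_{\mathcal B}.$$
Induction on $j$ gives
$$\Delta\le C\left(\|G_0^T\Sigma G\|+\|G_0^TP_{\mathcal B}\|\right). \tag{2}$$

Let $N_0=S-U$ and $N_t=N_0+t(N-N_0)$ for $0\le t\le1$. For small $\delta$, the eigenvalues of $S$ and $N_t$ lie in a fixed compact subset of $(0,\infty)$. By (1), $J(G;N_0,S)$ equals $J_1+J_2$ plus a term free of $G$, where
$$J_1=J(G;N_0,N_0)\ge c\|G_0^TN_0G\|^2,$$
$$J_2=\log\frac{|G_0^T(N_0+U)G_0|}{|G_0^TN_0G_0|}\ge c\operatorname{tr}(G_0^TUG_0)\ge c\epsilon\|G_0^TP_{\mathcal B}\|^2.$$
We have $\|N_0-\Sigma-(B-U)\|=\delta_1$, and the columns of $B-U$ lie in $\mathcal B$. At $G=\Gamma$, this gives $J_1\le C\delta_1^2$ and $J_2=0$. For general $G$, it gives
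$$\|G_0^T\Sigma G\|\le\|G_0^TN_0G\|+C\|G_0^TP_{\mathcal B}\|+\delta_1.$$
Together with (2), these bounds yield
$$J(G;N_0,S)-J(\Gamma;N_0,S)\ge c\epsilon\Delta^2-C\delta_1^2.$$

Next,
$$J(G;N,S)-J(G;N_0,S)=\int_0^1\operatorname{tr}\{(N-N_0)G(G^TN_tG)^{-1}G^T\}\,dt.$$
With $P_G=GG^T$, the matrix $G(G^TN_tG)^{-1}G^T$ equals $(P_GN_tP_G+I-P_G)^{-1}-(I-P_G)$. It is therefore uniformly Lipschitz in $P_G$, and the integrals at $G$ and $\Gamma$ differ by at most $C\delta_2\Delta$. A minimizer thus satisfies $c\epsilon\Delta^2\le C\delta_1^2+C\delta_2\Delta$, which proves the lemma. ∎

**Lemma 2.** *For every $\zeta>0$ there is $\delta>0$ with the following property. Let $B,V\in\mathcal K$, $\|S-\Sigma-B\|\le\delta$ and $\|N-\Sigma-B-V\|\le\delta$. Then every $u$-dimensional minimizer of $J(\,\cdot\,;N,S)$ has $\|GG^T-P\|\ge\delta$. Every minimizer of dimension $k\le r-u$ has $\|GG^TP\|\le\zeta$.*

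*Proof.* Suppose otherwise, let $\delta\to0$, and extract a subsequence along which $B$, $V$ and the offending minimizers converge. The limit minimizes
$$J_*(G)=J(G;\Sigma_y+V,\Sigma_y)=J(G;\Sigma_y,\Sigma_y)+\log\frac{|G^T(\Sigma_y+V)G|}{|G^T\Sigma_yG|}.$$
It suffices to show that minimizers of $J_*$ of dimension $k\le r-u$ are orthogonal to $\mathcal E$, and that $\Gamma$ is not a minimizer.

Both terms of $J_*$ are nonnegative. They vanish together exactly when $\operatorname{span}(G)$ reduces $\Sigma_y$ and is orthogonal to $\mathcal B$. For $k\le r-u$, this is attained by $k$ eigenvectors of $\Sigma_y$ in $\mathcal E^\perp$. The orthogonal complement of any minimizer therefore reduces $\Sigma_y$ and contains $\mathcal B$. Hence it contains $\mathcal E$.

Now put $W=\Sigma_y^{-1/2}V\Sigma_y^{-1/2}$. If $\operatorname{span}(G)$ reduces $\Sigma_y$, then
$$J_*(G)=\log|I+W^{1/2}GG^TW^{1/2}|\le\log|I+W|.$$
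Equality holds exactly when $\operatorname{span}(G)$ contains $\Sigma_y^{-1/2}\mathcal B$, or equivalently contains $\mathcal E$. Since $0<u<r$, there is a $u$-dimensional reducing subspace other than $\mathcal E$. Its value of $J_*$ is strictly below $J_*(\Gamma)$. ∎

We next record the leave-one-out identities. Let $X'$ contain the first $n-1$ rows of $X$, and put
$$H'=(X'^TX'/n+\lambda I)^{-1},\qquad A'=\lambda(X'X'^T/n+\lambda I)^{-1},\qquad v=X'H'x_n/n.$$
Block inversion gives
$$A=\begin{pmatrix}A'&0\\0&0\end{pmatrix}+a\begin{pmatrix}-v\\1\end{pmatrix}\begin{pmatrix}-v\\1\end{pmatrix}^T,\qquad a=A_{nn}=\frac1{1+x_n^TH'x_n/n}. \tag{3}$$

**Lemma 3.** *Let $\lambda$ be bounded away from zero and let $w\in\mathbb R^r$ be a unit vector. Then $\operatorname{Var}(w^TS^\lambda_{Y|X}w)\le C/n$. If also $\|x\|^2\le\tau n\lambda$ almost surely for a constant $\tau$, then*
$$\operatorname{Var}\{w^T(\tilde S^\lambda-S_Y)w\}\le C/(n\lambda).$$

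*Proof.* Put $g_i=w^Ty_i$, $g'=(g_i)_{i<n}$ and $s^2=\|g'\|^2/n$. Then $Eg_i^4\le C$ and $Es^4\le C$. Let $[\,\cdot\,]_q$ denote the $L^q$ norm conditional on the first $n-1$ observations.

The singular value decomposition gives $\|H'X'^T/n\|^2\le1/(4n\lambda)$. By (C2), every vector $b$ determined by the first $n-1$ observations satisfies
$$[v^Tb]_4\le C\|b\|/\sqrt{n\lambda}. \tag{4}$$
By (3), $g^TAg-g'^TA'g'=a(g_n-v^Tg')^2$. This has a bounded second moment by (4), so the Efron–Stein inequality proves the first claim.

For the second claim, note that all diagonal entries of $A$ and $A'$ lie in $[1/(1+\tau),1]$. For $i<n$, put $z_i=g_i/\sqrt{A_{ii}}$ and $z_i'=g_i/\sqrt{A'_{ii}}$, and let $e=z-z'$. From (3) and $A\preceq I$, we have $A_{ii}-A'_{ii}=av_i^2$ and $a\|v\|^2\le1$. Hence
$$|e_i|\le Cav_i^2|g_i|,\qquad \|e\|^2\le C\sum_{i<n}v_i^2g_i^2.$$
Let $T=g^T\tilde Ag-\|g\|^2$, $T'=z'^TA'z'-\|g'\|^2$ and $h=\sqrt a\,v^Tz$. By (3),
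$$T-T'=2e^TA'z'+e^TA'e-2g_nh+h^2,\qquad |h|\le|v^Tz'|+\|e\|.$$

Inequality (4) gives $[v_i^2]_2\le C/(n\lambda)$. The Minkowski and Cauchy–Schwarz inequalities then give
$$[\|e\|^2]_2\le \frac{Cs^2}\lambda,\qquad [e^TA'z']_2\le\frac C{n\lambda}\sum_{i<n}|g_i||(A'z')_i|\le\frac{Cs^2}\lambda,\qquad [h]_4\le\frac{Cs}{\sqrt\lambda}.$$
Thus $E(T-T')^2\le C/\lambda$, and the Efron–Stein inequality yields $\operatorname{Var}(T/n)\le C/(n\lambda)$. ∎

**Lemma 4.** *Let $b\in\mathbb R^p$ and $f_i=b^Tx_i$, and put*
$$\theta=1+\frac{Lp}{mn\lambda},\qquad c_n=\frac{n-1}n\cdot\frac m{m+\lambda}.$$
*Then*
$$-(n-1)E(\tilde A_{12}f_1f_2)\ge \frac{c_n}{\theta}\,b^T\Sigma_xb,\qquad -(n-1)E(A_{12}f_1f_2)\ge \frac{c_n}{\theta^2}\,b^T\Sigma_xb.$$

*Proof.* Assume $b\ne0$. Put $H=(n^{-1}\sum_{i\ge3}x_ix_i^T+\lambda I)^{-1}$ and $q_{ij}=x_i^THx_j/n$ for $i,j\le2$. The leading $2\times2$ block of $A$ is the inverse of $I_2+(q_{ij})$. Therefore
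$$-\tilde A_{12}=\rho:=\frac{q_{12}}{\sqrt{(1+q_{11})(1+q_{22})}},\qquad -A_{12}=\frac{\rho+\rho^3+\rho^5+\cdots}{\sqrt{(1+q_{11})(1+q_{22})}}.$$

We can write $\rho=\psi(x_1)^T\psi(x_2)$, where $\psi(x)=H^{1/2}x/(n+x^THx)^{1/2}$ has norm less than one. Given $H$, the vectors $x_1$ and $x_2$ are independent and identically distributed. For every integrable function $g$, possibly depending on $H$, it follows that
$$E\{\rho^jg(x_1)g(x_2)\mid H\}=\|E\{g(x_1)\psi(x_1)^{\otimes j}\mid H\}\|^2\ge0.$$
The partial sums of the series for $-A_{12}$ are bounded in absolute value by $|A_{12}|\le1$. We may thus integrate term by term and discard all terms after the first.

The two left sides in the lemma are consequently at least $\frac{n-1}nE(\mu^TH\mu)$, where
$$\mu=E\{f_1x_1(1+q_{11})^{-\alpha}\mid H\},$$
with $\alpha=1/2$ and $\alpha=1$ respectively. We have $q_{11}\le\|x_1\|^2/(n\lambda)$ and $E(f_1^2\|x_1\|^2)\le Lp\|b\|^2$. Jensen's inequality under the probability weight $f_1^2/b^T\Sigma_xb$ gives $b^T\mu\ge\theta^{-\alpha}b^T\Sigma_xb$.

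Finally, $\mu^TH\mu\ge(b^T\mu)^2/(b^TH^{-1}b)$ and $E(b^TH^{-1}b)\le(1+\lambda/m)b^T\Sigma_xb$. Jensen's inequality for the reciprocal finishes the proof. ∎

### A.2 Proof of Theorem 1

Let $a=A_{nn}$, $\bar a=Ea$ and $\sigma^2=\operatorname{Var}a$. By (3) and Jensen's inequality, $\bar a\ge\{1+Mp/(n\lambda)\}^{-1}\ge c$. Put
$$N=S^\lambda_{Y|X}/\bar a,\qquad U=B-E(F^TAF)/(n\bar a).$$
Then $U\preceq B$ and $EN=\Sigma_y-U$. By Lemma 3, $S_Y-N-U=O_P(n^{-1/2})$. In view of Lemma 1, the rate follows once we show that $U\succeq cB$ for large $n$.

We use two lower bounds on $U$. Let $a_0=\lambda/(m+\lambda)$. Convexity of the matrix inverse gives
$$E(F^TAF)/n=\lambda\beta E\{I-\lambda(S_X+\lambda I)^{-1}\}\beta^T\preceq\lambda\beta\Sigma_x(\Sigma_x+\lambda I)^{-1}\beta^T\preceq a_0B.$$
Hence
$$\bar aU\succeq(\bar a-a_0)B. \tag{5}$$
For $f=Xb$, exchangeability gives $E(f^TAf)/n=E(A_{11}f_1^2)+(n-1)E(A_{12}f_1f_2)$. The first term is at most $(\bar a+\sigma\sqrt L/m)b^T\Sigma_xb$, and Lemma 4 bounds the second. Taking $b=\beta^Tw$ shows that, for a constant $c_0>0$,
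$$\bar aU\succeq(c_0-\sigma\sqrt L/m)B. \tag{6}$$

*Case (a).* Since $a,\bar a\le1$,
$$\bar aE(1/a)-1=E\frac{(a-\bar a)^2}{a\bar a}\ge\sigma^2.$$
Also, $\lambda\operatorname{tr}H'=p-n+1+\operatorname{tr}A'\le p-n+1+\operatorname{tr}A$. With $\gamma_n=(p+1)/n$, identity (3) and $\Sigma_x\preceq MI$ yield
$$1+\sigma^2\le\bar a\left\{1+\frac M\lambda(\gamma_n-1+\bar a)\right\}.$$
Substituting $\gamma_c(\lambda)=m/M+1-a_0$ and $1+m/\lambda=1/a_0$ gives
$$\sigma^2\le(\bar a-a_0)\left(\frac1{a_0}+\frac{M\bar a}\lambda\right)+\frac{M\bar a}\lambda\{\gamma_n-\gamma_c(\lambda)\}.$$
As $\gamma\le\gamma_c(\lambda)$, we obtain $\bar a-a_0\ge c\sigma^2-o(1)$. If $\sigma\sqrt L/m\le c_0/2$, apply (6). Otherwise apply (5). Either way, $U\succeq cB$ for large $n$.

*Case (b).* By (6), it suffices to show that $\sigma\to0$. Let $q=x_n^TH'x_n/n$. The map $q\mapsto1/(1+q)$ is 1-Lipschitz, so $\sigma^2\le\operatorname{Var}q$. Independence of the coordinates and their bounded fourth moments give
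$$\operatorname{Var}(q\mid H')\le C\|\Sigma_x^{1/2}H'\Sigma_x^{1/2}\|_F^2/n^2=O(1/n).$$
The conditional mean $\operatorname{tr}(\Sigma_xH')/n$ changes by at most $M/(n\lambda)$ when one row is deleted. Its variance is therefore $O(1/n)$ by the Efron–Stein inequality.

*Prediction risk.* We have $\|\hat\beta_{\rm R}(\lambda)\|_F^2\le\operatorname{tr}S_Y/(4\lambda)$. For any projection $\hat P$, it follows that
$$|\mathcal L(\hat P\hat\beta_{\rm R})-\mathcal L(P\hat\beta_{\rm R})|\le C\|\hat P-P\|(1+\operatorname{tr}S_Y). \tag{7}$$
The factor $\|\hat P_u(\lambda)-P\|$ is bounded and tends to zero in probability, and $\operatorname{tr}S_Y$ has a bounded second moment. Thus the right side tends to zero in mean. ∎

### A.3 Proof of Theorem 2

***The design.*** Rotate the predictor coordinates so that $\beta=(\beta_1,0)$, where $\beta_1$ has $d=\dim\mathcal B$ columns. For $0<t\le1/2$, take independent $\xi\sim\text{Bernoulli}(t^2)$, $z_1\sim N(0,I_d)$ and $z_2\sim N(0,I_{p-d})$. Set
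$$x=\begin{pmatrix}\sqrt m\,\xi z_1/t\\ \sqrt M\,s_\xi z_2\end{pmatrix},\qquad s_1^2=t,\qquad s_0^2=\frac{1-t^3}{1-t^2}\in[1,2].$$
Then $\Sigma_x=\operatorname{diag}(mI_d,MI_{p-d})$ and $B=m\beta_1\beta_1^T$. Condition (C2) holds for each fixed $t$.

Let $X_1$ contain the first $d$ columns of $X$, and let $Z_2$ have the sampled vectors $z_2$ as rows. With $D=\operatorname{diag}(s_{\xi_i})$ and $K_0=MZ_2Z_2^T/n$,
$$K=X_1X_1^T/n+DK_0D.$$
Write $Q_\lambda=(K+\lambda I)^{-1}$ and $\nu_\lambda=\operatorname{tr}Q_\lambda/n$.

We use three standard Wishart limits, all in probability (Bai and Silverstein, 2010, Chapters 3 and 5). First, $\|K_0\|\to M(1+\sqrt\gamma)^2$. Second, if $\gamma>1$, the smallest eigenvalue of $K_0$ tends to $M(\sqrt\gamma-1)^2$. Since $\lambda_0=0$ forces $\gamma>1$, it follows that $\|(K_0+\lambda_0I)^{-1}\|\le C_0$ with probability tending to one, for a constant $C_0$ free of $t$. Third, for $\lambda\ge\lambda_0$,
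$$\frac1n\operatorname{tr}(K_0+\lambda I)^{-1}\to\frac1{\kappa(\lambda)},\qquad\text{where }\kappa>\lambda\text{ solves }\left(1-\frac\lambda\kappa\right)\left(1+\frac\kappa M\right)=\gamma. \tag{8}$$
By monotonicity and continuity, this convergence is uniform on compact sets of $\lambda$. The same uniformity holds for the remainders below.

***The noise term.*** Since $D^{-2}\succeq s_0^{-2}I$ and $s_0\ge1$, we have $K+\lambda I\succeq s_0^{-2}D(K_0+\lambda I)D$. Thus
$$Q_\lambda\preceq s_0^2D^{-1}(K_0+\lambda I)^{-1}D^{-1}.$$
In particular, $\|Q_\lambda\|\le2C_0/t$ with probability tending to one. A fraction $t^2+o_P(1)$ of the rows has $\xi_i=1$, so taking traces gives
$$\nu_\lambda\le1/\kappa(\lambda)+2C_0t+o_P(1). \tag{9}$$
We also have $\operatorname{tr}K/n\to M\gamma$ and $\|K\|\le\omega+o_P(1)$, where $\omega=m+2M(1+\sqrt\gamma)^2$. Hence
$$\lambda\nu_\lambda=1-\frac1n\operatorname{tr}(KQ_\lambda)\le1-\frac{M\gamma}{\lambda+\omega}+o_P(1). \tag{10}$$

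***The signal term.*** We have $DX_1=\sqrt t\,X_1$, and $X_1$ is independent of $K_0$. The law of large numbers gives
$$X_1^TX_1/n\to mI_d,\qquad X_1^TKX_1/n\to m(m+tM\gamma)I_d.$$
Apply the Cauchy–Schwarz inequality $f^TQ_\lambda f\ge\|f\|^4/\{f^T(K+\lambda I)f\}$ to vectors $f$ in the column space of $X_1$. This yields
$$F^TQ_\lambda F/n\succeq\left\{\frac1{\lambda+m+tM\gamma}-o_P(1)\right\}B. \tag{11}$$

***Choice of $t$.*** The expression $(1-\lambda/\kappa)(1+\kappa/M)$ in (8) is increasing in $\kappa\ge\lambda$, and it equals $\gamma_c(\lambda)$ at $\kappa=\lambda+m$. Since $\gamma>\gamma_c(\lambda_0)\ge\gamma_c(\lambda)$, we have $\kappa(\lambda)>\lambda+m$ for all $\lambda\ge\lambda_0$.

Fix $m'\in(m,M\gamma)$. Choose $\lambda_1>\lambda_0$ such that $M\gamma/(\lambda+\omega)>m'/(\lambda+m')$ for all $\lambda\ge\lambda_1$. Then take $t$ so small that $m+tM\gamma\le m'$ and
$$\frac1{\kappa(\lambda)}+2C_0t<\frac1{\lambda+m+tM\gamma}\qquad\text{on }[\lambda_0,\lambda_1].$$
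This choice does not depend on $\ell$. Compare (11) with (9) for $\lambda\le\lambda_1$, and with (10) for $\lambda\ge\lambda_1$. For every finite $\ell$ we obtain constants $c,C$ such that, with probability tending to one,
$$cB\preceq V_\lambda:=\frac{F^TQ_\lambda F}{n\nu_\lambda}-B\preceq CB\qquad\text{for all }\lambda\in[\lambda_0,\ell].$$
The upper bound uses $\|Q_\lambda\|\le2C_0/t$ and $\nu_\lambda\ge1/(\ell+\|K\|)$.

***Conclusion.*** Chebyshev's inequality conditional on $X$ gives
$$\frac{Y^TQ_\lambda Y}{n\nu_\lambda}=\Sigma+B+V_\lambda+o_P(1)$$
for each $\lambda$. A finite grid and the bound $\|Q_\lambda-Q_{\lambda'}\|\le\|Q_{\lambda_0}\|^2|\lambda-\lambda'|$ make this uniform on $[\lambda_0,\ell]$. Lemma 2 now proves (a) and the first claim of (b).

For $k\le r-u$, uniformly on $[\lambda_0,\ell]$,
$$\mathcal L(\hat\beta_k(\lambda))\ge\operatorname{tr}\{(I-\hat P_k(\lambda))B\}=\operatorname{tr}B-o_P(1).$$
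For $\lambda>\ell$, we have $\|\hat\beta_k(\lambda)\|_F^2\le\operatorname{tr}S_Y/(4\ell)$. Letting $\ell\to\infty$ proves the second claim of (b). ∎

For the third remark in Section 3.1, take $m=M=1$ and $\lambda_0=0$. The choice of $t$ gives $\nu_0<1$ with probability tending to one. By (11),
$$R(\hat\beta_\Gamma(0)|X)=\operatorname{tr}B-\operatorname{tr}(F^TQ_0F)/n+\nu_0\operatorname{tr}\Omega\le t\gamma\operatorname{tr}B+\operatorname{tr}\Omega+o_P(1),$$
and $t$ may be taken arbitrarily small.

### A.4 Proof of Theorem 3

Put $U=\Sigma_y-E\tilde S^\lambda$. The matrix $\tilde A$ has unit diagonal, and the errors are centered and independent of $X$. For $w\in\mathbb R^r$ and $f_i=w^T\beta x_i$, it follows that
$$w^TUw=-(n-1)E(\tilde A_{12}f_1f_2).$$
Lemma 4 gives the lower bound on $U$. Since $\tilde A\succeq0$, we also have $E\tilde S^\lambda=\Sigma+E(F^T\tilde AF)/n\succeq\Sigma$, so $U\preceq B$. Uniqueness follows from Lemma 1 with $\delta_1=\delta_2=0$. ∎

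### A.5 Proof of Theorem 4

Condition on the event that $\|x_i\|^2\le L'p$ for all $i$, whose probability tends to one. The observations remain independent and identically distributed. The Cauchy–Schwarz inequality shows that, for large $n$, their distribution satisfies (C2) with constants $(m/2,2M,2L)$. The parameters $\beta$, $\Sigma$ and $\mathcal E$ are unchanged. We define $B$ and $\Sigma_y$ from the second moments of this conditional distribution.

Since $\lambda\asymp p/n$ is bounded away from zero, Theorem 3 gives $\epsilon B\preceq U\preceq B$ with $\epsilon\asymp n/p$. Both hypotheses of Lemma 3 hold, so
$$\delta_1=\|S_Y-\Sigma_y\|=O_P(n^{-1/2}),\qquad \delta_2=\|S_Y-\tilde S^\lambda-U\|=O_P(p^{-1/2}).$$
Thus $\delta_1/\sqrt\epsilon$ and $\delta_2/\epsilon$ are both $O_P(\sqrt p/n)$. Lemma 1 gives the rate under the conditional distribution, and hence under the original one. The statement about risk follows from (7). ∎

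### A.6 Proof of Theorem 5

Let $\Gamma_\varphi=(\cos\varphi,\sin\varphi)^T$, where $\sin\varphi=\min(1,\sqrt p/n)$. We compare $\Gamma=(1,0)^T$ with $\Gamma=\Gamma_\varphi$, and in both cases draw $\eta^T\sim N(0,I/(2p))$.

Given $X$, the vector $Y\Gamma$ is $N(0,V)$ with $V=(I+XX^T/p)/2$. The response in the orthogonal direction is an independent $N(0,I)$ vector. The conditional Kullback–Leibler divergence between the two distributions is therefore
$$\tfrac12\sin^2\varphi\,\operatorname{tr}(V+V^{-1}-2I)\le\sin^2\varphi\,\|V-I\|_F^2,$$
where we used $V\succeq I/2$. Since $E\|V-I\|_F^2=n(n+1)/(4p)$, the joint divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

The two projections are at distance $\sin\varphi$. Under at least one of the two mixtures, any estimator thus has error at least $\frac12\sin\varphi$ with probability at least $1/4$. For large $p$, the prior probability that $\|\eta\|^2\notin[1/4,1]$ is below $1/20$. Subtracting it proves the theorem. ∎
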